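# Polynomial-Time Sampling of Rashomon Sets for Sparse Generalized Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rashomon set of sparse generalized additive models (GAMs) is spread over superpolynomially many support sets. Existing methods fix one support, search heuristically, or take exponential time. We show that, for a fixed number of features and any data distribution with a density of bounded mixed variation, this set is essentially the set of short paths in one graph of polynomial size. The features may be dependent, and the additive model may be misspecified. This gives a polynomial-time algorithm that trains an $\ell_0$-penalized GAM to within a vanishing fraction of the price of one step. It also gives an almost uniform sampler and an approximate counter for the Rashomon set over all supports, which run in polynomial time for a wide range of tolerances. We also answer requests that force or forbid thresholds, and list near-optimal supports with polynomial delay. On arbitrary data, the same training guarantee is NP-hard with three features.

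## 1 Introduction

A user who rejects an interpretable model needs to know what the alternatives are. The *Rashomon set*, which consists of all near-optimal models, contains that information. For sparse decision trees it can be enumerated and queried [8, 18].

Less is known for sparse GAMs, whose shape functions are step functions with few steps. Zhong et al. [19] approximate the good coefficients on one support set and its subsets. Liu and Lodi [13] collect all good supports of a sparse generalized linear model by branch and bound, which is exact but can take exponential time. Babbar et al. [3] ask for a representative collection of GAMs across all supports. Their Metropolis–Hastings method, GRAM, has no guarantee on its running time or output. Since they regard the true Rashomon set as intractable, they measure coverage against a longer run of the same method. Even the single best model is usually sought by local search [14].

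The general theory of sparse regression does not fill this gap. Guarantees for thresholding methods multiply the sparsity by a restricted condition number [2], and the polynomial-time samplers over supports in [10, 11] need nearly orthogonal columns. In a GAM, the columns for neighboring thresholds differ in one observation.

This paper shows that the Rashomon set is nevertheless tractable. Let $n$ be the sample size and $\lambda$ the penalty per step. We allow $\lambda$ to decrease almost as fast as $1/n$, so good models may have polynomially many steps. Under one smoothness assumption on the distribution, we give algorithms that

1. find a support whose objective is within $o(\lambda)$ of the optimum;
2. sample almost uniformly from the true Rashomon set and estimate its size;
3. solve the training problem under arbitrary threshold restrictions, and list near-optimal supports.

To our knowledge, these are the first polynomial-time guarantees of these kinds for sparse GAMs with several dependent features. They follow from a decoupling theorem. On almost every near-optimal support, the total interaction between the steps of different features is $o(\lambda)$, even though the number of steps grows.

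Decoupling is related to the oracle property of additive models, under which one component can be estimated as well as if the others were known [9, 15, 17]. Those results concern the statistical error of one estimator. We need the value of a nonconvex objective, simultaneously over superpolynomially many supports. We borrow several tools: dynamic programming over segmentations [6], rounding followed by rejection [5], rejection from a separable proposal built around a pilot estimate [10], multiscale residual conditions [4], counting by switchings [16], and Lawler's enumeration scheme [7, 12].

## 2 Background: Sparse GAMs and Near-Optimal Support Sets

The data are $n$ pairs $(X_i,Y_i)\in[0,1)^p\times\{0,1\}$, with empirical measure $P_n$. A *threshold* is the midpoint of two consecutive observed values of a feature. Without ties there are $m=p(n-1)$ thresholds. A *support set* $S\subseteq[m]$ cuts each feature into half-open *bins*, and $\pi_I$ is the proportion of observations in bin $I$.

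For shape functions $f=(f_1,\dots,f_p)$, with $f_j$ evaluated at $X_j$, put

$$L(f)=P_n\Big[\varphi\Big(\sum_j f_j\Big)-Y\sum_j f_j+\lambda_2\sum_j f_j^2\Big],\qquad \varphi(z)=\log(1+e^z),$$

$$\mathcal L(S)=\min\{L(f): f\text{ is constant on the bins of }S\}+\lambda|S|.$$

This is the objective of [3, 19], with logistic loss, a ridge penalty weighted by bin proportions, and a penalty per step. The only change is that the intercept is absorbed into the shape functions.

**Definition 2.1 (Rashomon set).** For a bound $B$, let $R(B)=\{S:\mathcal L(S)\le B\}$. Its *slack* is $\Delta=B-\mathcal L^*$, where $\mathcal L^*=\min_S\mathcal L(S)$.

The $\epsilon$-Rashomon set has $\Delta=\epsilon\mathcal L^*$. As in [13], we work with supports. On each support the admissible coefficients form a convex set, which can be explored as in [19].

**Assumption 2.2.** The observations are i.i.d. from a law $P$ under which each $X_j$ is uniform. It has a density $q(x,y)=\nu_y(\{z:z\le x\})$, where $\nu_0,\nu_1$ are signed measures on $[0,1)^p$ whose total variations sum to at most $Q$.

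Uniform marginals are a normalization, since $\mathcal L$ depends only on ranks. The condition on $q$ is bounded Hardy–Krause variation [1]. After normalization, it holds for every density on a box that is bounded below and is smooth, or piecewise smooth on finitely many axis-aligned boxes.

**Conventions.** Write $\sigma=\varphi'$, $\gamma=2\lambda_2>0$, $\beta=\gamma+p/4$ and $\tau=(\log n)/n$, with $n\ge3$. Let $\mathrm{TV}(f)$ be the sum of the total variations of the $f_j$. Fix any failure exponent $D\ge1$. Constants, including those in $\lesssim$, depend only on $p,\lambda_2,Q,D$. Running times count arithmetic operations and refits on a given support. Each refit is a strongly convex problem.

## 3 Methodology

### 3.1 A Path View of GAM Rashomon Sets

Given a pilot GAM $g$, let $(f_j,g_{-j})$ be $g$ with its $j$th shape function replaced by $f_j$. Define the *decoupled loss*

$$W(f)=\sum_{j=1}^pL(f_j,g_{-j})-(p-1)L(g).$$

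Define $\mathcal W(S)$ from $W$ as $\mathcal L(S)$ was defined from $L$. For a bin $I$ of feature $j$, let $c(I)$ be the minimum over constants $u$ of the contribution to $L(u,g_{-j})$ from the observations in $I$. Then

$$\mathcal W(S)=\sum_{\text{bins }I\text{ of }S}\big(c(I)+\lambda\big)-p\lambda-(p-1)L(g).\tag{1}$$

Lay the features end to end. Take the thresholds and feature boundaries as vertices, and each possible bin $I$ as an edge of length $c(I)+\lambda$. Supports are then the source-to-sink paths of an acyclic graph, and $\mathcal W$ is path length up to a constant.

### 3.2 Sampling Support Sets

**Algorithm 1.** Input: the data, a bound $B$, and an accuracy $\delta\in(0,1/4]$.

1. **Pilot.** Use the reduced step penalty $\lambda'=\gamma\lambda/(5\beta)$. Starting from the empty support, add one or two thresholds, or delete one, whenever this lowers the objective by more than $\lambda'/2$. Let $g$ be the fitted GAM on the final support $S_g$.
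2. **Training.** Build the graph and find a shortest path $\hat S$.
3. **Representation.** Round the edge lengths down to multiples of $n^{-3}$, which turns (1) into $\overline{\mathcal W}$. Let $\hat R(B)=\{S:\overline{\mathcal W}(S)\le B+\delta\lambda\}$.
4. **Sampling.** Draw proposals uniformly from $\hat R(B)$, and return the first with $\mathcal L(S)\le B$.

Step 1 makes $O(1/\lambda')$ moves, because its objective starts at most $\log2$ and is nonnegative. In Step 3, tabulate the number of paths from each vertex to the sink for each remaining budget. For bounded $B$ this takes $O(p^2n^5)$ operations. The table gives $|\hat R(B)|$ and, by a forward walk, exact uniform samples from $\hat R(B)$.

### 3.3 Accuracy of the Paths

A *fit* of $F\in\{L,W\}$ is the minimizer $f$ of $F$ on some support. Its *scores* are

$$s_j=\sigma\Big(f_j+\sum_{l\ne j}b_l\Big)-Y+\gamma f_j,\qquad b=f\ \text{ if }F=L,\qquad b=g\ \text{ if }F=W.$$

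Optimality gives $P_n[1_Is_j]=0$ on each bin $I$ of feature $j$, and hence $|f_j|\le1/\gamma$. Call the fit *$\Lambda$-stable* if, for every $j$ and every interval $J$,

$$P_n[1_J(X_j)s_j]^2\le\Lambda\,P_n(X_j\in J).$$

**Theorem 3.1 (Decoupling).** *Under Assumption 2.2, the following holds with probability at least $1-n^{-D}$. Let $g$ be any fit of $L$ and $f$ any fit of $L$ or $W$, both $\Lambda$-stable. Put $V=1+\mathrm{TV}(f)+\mathrm{TV}(g)$. If $\tau V\log n\le\Lambda$, then*

$$|L(f)-W(f)|\lesssim\Lambda.$$

*For fixed $P$, the bound improves to $o(\Lambda)$ as $\Lambda\to0$ and $\tau V\log n/\Lambda\to0$, uniformly over such fits.*

Not every near-optimal support meets these hypotheses. We show that almost all do, because a support that fails them can be modified in many ways that lower its objective.

## 4 Guarantees

All proofs are in Appendix A.

### 4.1 The true Rashomon set can be sampled and counted

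**Theorem 4.1.** *Fix $P$ satisfying Assumption 2.2, and fix $\lambda_2,D,\delta$. Let $\lambda=\lambda_n$ and $\Delta_n\le1$ satisfy*

$$\lambda\to0,\qquad \frac{n\lambda}{\log^3n}\to\infty,\qquad \Delta_n=o\big(n(\lambda/\log n)^{5/3}\big).$$

*For large $n$, with probability at least $1-n^{-D}$, the following hold for every bound $B$ with slack $0\le\Delta\le\Delta_n$.*

*(a) The shortest path satisfies $\mathcal L(\hat S)\le\mathcal L^*+\delta\lambda$.*

*(b) All but an $n^{-D}$ fraction of $R(B)$ lies in $\hat R(B)$. All but an $n^{-D}$ fraction of $\hat R(B)$ lies in $R(B+2\delta\lambda)$.*

*(c) Algorithm 1 returns a member of $R(B)$ whose law is within $n^{-D}$ of uniform in total variation. For $\Delta>0$, the expected number of proposals is at most*

$$4(m+2)^{10+C\lambda^{2/3}/\Delta}.$$

*With $O(\alpha^{-2})$ times as many proposals, one can estimate $|R(B)|$ to relative error $\alpha+n^{-D}$ with probability at least $3/4$.*

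The quantity $\lambda^{2/3}$ is the natural scale of the problem. Approximating a smooth shape function with $k$ steps costs about $k^{-2}+\lambda k$, which is of order $\lambda^{2/3}$ at the best choice $k\asymp\lambda^{-1/3}$. The sampler is polynomial whenever $\Delta$ is at least a constant multiple of $\lambda^{2/3}$, and its exponent is absolute once $\Delta\ge C\lambda^{2/3}$. At $\Delta=\lambda^{2/3}$ the set already has $n^{\Omega(\lambda^{-1/3})}$ members, since any $\lfloor\Delta/\lambda\rfloor$ thresholds can be added to an optimal support.

For smaller slack, part (b) still gives a polynomial-time representation, with the bound moved by an arbitrarily small fraction of one step's penalty. At the other end, a constant tolerance $\epsilon\le1$ is covered whenever $\lambda\gg n^{-3/5}\log n$.

The theorem also gives the kind of cover that [3] tests empirically. Partition the true set $R(B)$ into any $k$ clusters and draw $N$ samples. Since $x(1-x)^N\le1/(eN)$, the clusters that are missed hold an expected fraction at most $k/(eN)+n^{-D}$ of $R(B)$.

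### 4.2 Rare models can be found on request

Uniform samples can miss rare alternatives, such as models that avoid a particular feature. The next result reaches these too, and places no restriction on the slack.

**Theorem 4.2.** *Under Assumption 2.2, let $C\tau\log n\le\lambda\le1$. With probability at least $1-n^{-D}$, the following hold.*

*(a) For all $T\subseteq A\subseteq[m]$, one can find in polynomial time a support $\hat S$ with $T\subseteq\hat S\subseteq A$ and*

$$\mathcal L(\hat S)\le\min_{T\subseteq S\subseteq A}\mathcal L(S)+C(\lambda+|T|\tau\log n).$$

*(b) For every $B$, one can list members of $R(B)$, with polynomial delay and without repetition, so that every $S$ with $\mathcal L(S)+C(\lambda+|S|\tau\log n)\le B$ appears.*

The forced set $T$ and allowed set $A$ may be chosen after seeing the data. In the regime of Theorem 4.1, $\tau\log n=o(\lambda)$.

### 4.3 Some assumption on the data is necessary

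**Proposition 4.3.** *Fix $p=3$, a rational $\lambda_2>0$, and $C>0$. Given $\lambda$ and an arbitrary dataset, with ties allowed, it is NP-hard to find $S$ with $\mathcal L(S)\le\mathcal L^*+C\lambda$. This holds even when $\lambda\asymp n^{-1/2}$.*

## 5 Conclusion

On data from a fixed distribution of bounded mixed variation, one local search reduces the Rashomon set of sparse GAMs to a path problem. The reduction is accurate enough for training, sampling, counting and editing.

The results have limits. The number of features and the ridge weight are fixed, the constants are not optimized, and the required sample size depends on the distribution. We have not implemented the algorithm. We also do not analyze GRAM's own chain or maximize a diversity score. Polynomial-time sampling at the exact bound when $\Delta\ll\lambda^{2/3}$ remains open.

## A Proofs

Norms and volumes refer to Lebesgue measure, and functions of bounded variation are taken right-continuous. We use two standard facts.

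*Coarea.* For a real function $a$ on an interval, let $N(u)$ count the components of $\{a>u\}$, with $N(u)=0$ if this set is the whole interval. Then $\int N(u)\,du\le\mathrm{TV}(a)$.

*Fourier transfer.* On $[-p/\gamma,p/\gamma]$, each of $\varphi$ and $\sigma$ agrees with a smooth compactly supported function. It therefore equals $\int\kappa(\xi)e^{i\xi z}d\xi$ with $\kappa$ rapidly decreasing. A bound on a linear functional of $e^{i\xi z}$ that is polynomial in $|\xi|$ thus transfers to $\varphi$ and $\sigma$.

### A.1 Empirical fluctuations

With probability at least $1-n^{-D}$, for both labels $y$ and every product set $E=\prod_jE_j$ whose factors consist of at most $k$ intervals in total,

$$|(P_n-P)(E\times\{y\})|\lesssim\sqrt{\tau k|E|}+\tau k.\tag{2}$$

Indeed, at most $(p(n+1)^2)^k$ such sets have their endpoints in $n^{-1}\mathbb Z$. Since $q\le Q$, Bernstein's inequality and a union bound over these sets and over $k$ give (2) for them. Any other set lies between two of them whose volumes differ by at most $2k/n$.

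**We assume (2) through Section A.6. No other randomness of the data is used.**

**Lemma A.1.** *Let $a_1,\dots,a_p$ be complex functions with $|a_j|\le1$ and $1+\sum_j\mathrm{TV}(a_j)\le V$. Put $Z=|(P_n-P)[1_{Y=y}\prod_ja_j(X_j)]|$.*

*(i) $Z\lesssim(\tau V\prod_j\|a_j\|_1)^{1/2}+\tau V$.*

*(ii) If two factors have $L^2$ norm at most $\rho$, where $\rho\ge1/n$, then $Z\lesssim\sqrt{\tau V\rho^3\log n}+\tau V$.*

*Proof.* Splitting each factor into four parts, assume $0\le a_j\le1$. Take independent uniform variables $U_j$, and let $E_j=\{a_j>U_j\}$ have $k_j$ components. Put $k=\sum_jk_j$. Then $a_j=\mathbb E1_{E_j}$, and coarea gives $\mathbb Ek\lesssim V$. By (2),

$$Z\lesssim\sqrt\tau\;\mathbb E\Big(k\prod_j|E_j|\Big)^{1/2}+\tau V.$$

Cauchy–Schwarz gives (i). For (ii), let the two factors be $a_1,a_2$, and use

$$\sqrt{k|E_1||E_2|}\le\sqrt{k_1|E_1|}\,\sqrt{|E_2|}+\sqrt{(k-k_1)|E_2|}\,\sqrt{|E_1|}.$$

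In each product the two square roots are independent, and the first has mean $\lesssim\sqrt{V\rho}$. The second has mean

$$\int_0^1|\{a_j>u\}|^{1/2}du\le\frac1n+\Big(\log n\int_0^1u\,|\{a_j>u\}|\,du\Big)^{1/2}\lesssim\rho\sqrt{\log n}.\qquad\square$$

The function $e^{i\xi(f_j+\sum_{l\ne j}b_l)}$ is a product of univariate factors. So part (i) and Fourier transfer give

$$|(P_n-P)[a(X_j)s_j]|\lesssim\sqrt{\tau V\|a\|_1}+\tau V\tag{3}$$

whenever $|a|\lesssim1$ and $1+\mathrm{TV}(a)+\mathrm{TV}(f)+\mathrm{TV}(b)\lesssim V$.

### A.2 Proof of Theorem 3.1

We may assume $\Lambda\le1$, since $L(f)$ and $W(f)$ are bounded.

**Step 1: The population optimum.** For shape functions $b$, define

$$M_j^b(u,t)=\mathbb E\Big[\sigma\Big(u+\sum_{l\ne j}b_l\Big)-Y\ \Big|\ X_j=t\Big]+\gamma u.$$

Its slope in $u$ is at least $\gamma$, so it has a unique root $\bar b_j(t)\in[-1/\gamma,1/\gamma]$. Let $\mu_j$ be the $j$th marginal of $|\nu_0|+|\nu_1|$. If $x,x'$ differ only in coordinate $j$, where they equal $t<t'$, then

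$$|q(x,y)-q(x',y)|\le\mu_j((t,t']).\tag{4}$$

Because $X_j$ is uniform, $q$ is also the conditional density given $X_j$. Hence $|\bar b_j(t)-\bar b_j(t')|\lesssim\mu_j((t,t'])$, and $\mathrm{TV}(\bar b)\lesssim1$ for every $b$.

Replacing $P_n$ by $P$ in $L$ gives a continuous, strongly convex functional on $(L^2)^p$. Its minimizer $f^*$ satisfies $M_j^{f^*}(f_j^*(t),t)=0$. Therefore $|f_j^*|\le1/\gamma$ and $\mathrm{TV}(f^*)\lesssim1$. For a fit $f$, put

$$h=f-f^*,\qquad \rho^2=\sum_j\|h_j\|_2^2,\qquad \eta(f)=\rho^2+\max_j\sup_t\Big|\int_t^1h_j\Big|.$$

A Taylor expansion, followed by integration by parts against $e^{i\xi f_j^*}$, gives

$$\Big|\int_t^1\big(e^{i\xi f_j}-e^{i\xi f_j^*}\big)\Big|\lesssim(1+\xi^2)\,\eta(f).\tag{5}$$

By Assumption 2.2, $q$ is a signed mixture of the products $\prod_l1_{x_l\ge z_l}$. Integrating one coordinate at a time, (5) and Fourier transfer yield

$$|M_j^g(u,t)-M_j^{f^*}(u,t)|\lesssim\eta(g)\qquad(|u|\le1/\gamma).\tag{6}$$

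Steps 2–4 show that $\rho\lesssim\Lambda^{1/3}$ and $\eta(f)\lesssim\sqrt\Lambda$, with $\eta(f)=o(\sqrt\Lambda)$ in the stated limit. We run them first for fits of $L$, including $g$, with $\eta_0=0$. We then run them for fits of $W$, with $\eta_0=\eta(g)$. In both cases $\eta_0\lesssim\sqrt\Lambda$, and $\eta_0=o(\sqrt\Lambda)$ in the limit.

**Step 2: The $L^2$ distance.** Let $r_j(t)=M_j^f(f_j(t),t)$ for a fit of $L$, and $r_j(t)=M_j^{f^*}(f_j(t),t)$ for a fit of $W$. Since $\sigma$ is increasing, $\gamma\rho^2\le\sum_j\int r_jh_j$. For $|a|\lesssim1$ and $\mathrm{TV}(a)\lesssim V$, equations (3) and (6) give

$$\Big|\int a\,r_j-P_n[a\,s_j]\Big|\lesssim\sqrt{\tau V\|a\|_1}+\tau V+\eta_0\|a\|_1.\tag{7}$$

For $u>0$, split $\{h_j>u\}$ along the bins of $f_j$. Whole bins have total score zero. The remainder consists of $N(u)$ intervals. Within a bin $h_j$ varies only through $f_j^*$, so coarea gives $\int N(u)\,du\lesssim1$. By stability and Cauchy–Schwarz,

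$$|P_n[1_{h_j>u}s_j]|\le\sqrt{\Lambda N(u)P_n(h_j>u)}.$$

Integrating over $u$, and treating $-h_j$ in the same way, gives $|P_n[h_js_j]|\lesssim\sqrt{\Lambda P_n|h_j|}$. Lemma A.1(i) gives $P_n|h_j|\lesssim\rho+\Lambda$. Taking $a=h_j$ in (7) and using $\rho\lesssim1$, we get $\rho^2\lesssim\sqrt{\Lambda\rho}+\Lambda$. Hence $\rho\lesssim\Lambda^{1/3}$.

**Step 3: The integrated distance.** We use a duality argument of Aubin–Nitsche type. Put $w=\sigma'(\sum_lf_l^*)$ and $w_j=\gamma+\mathbb E[w\mid X_j]$. Define an operator on $(L^2)^p$ by

$$(Hv)_j=w_jv_j+(Gv)_j.$$

Here $(Gv)_j=\sum_{l\ne j}\mathbb E[wv_l\mid X_j]$ for a fit of $L$, and $G=0$ for a fit of $W$. The operator $H$ is bounded and symmetric, and $H\succeq\gamma$. Taylor's theorem gives $\|r-Hh\|_1\lesssim\rho^2$. From (4), $q\le Q$ and $\mathrm{TV}(f^*)\lesssim1$, we have

$$\mathrm{TV}(w_j)\lesssim1,\qquad \|Gv\|_\infty+\mathrm{TV}(Gv)\lesssim\|v\|_2.$$

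Let $\mathcal J_j$ be any finite family of disjoint half-open intervals on each of which $h_j$ is constant. Let $\Pi$ be the orthogonal projection that averages component $j$ over each such interval and changes nothing elsewhere. It fixes $h$ and increases neither the supremum norm nor the variation.

Let $e$ equal $1_{[t_0,1)}$ in one component and zero in the others. Solve $\Pi Hv=\Pi e$ with $v=\Pi v$. Then $\|v\|_2\le1/\gamma$ and

$$v_j=\frac{(\Pi e-\Pi Gv)_j}{\Pi w_j}.$$

Thus $\|v\|_\infty+\mathrm{TV}(v)\lesssim1$, uniformly in the families $\mathcal J_j$. Consequently

$$\langle h,e\rangle=\langle Hh,v\rangle=\langle r,v\rangle+O(\rho^2).$$

Integrate by parts. The measure $dv_j$ has no mass in the interior of a member of $\mathcal J_j$, so (7) gives

$$\eta(f)\lesssim\rho^2+\sqrt{\tau V}+\eta_0+\max_j\sup_t|P_n[1_{[t,1)}s_j]|,\tag{8}$$

where $t$ ranges outside those interiors. Taking the families empty and using stability gives $\eta(f)\lesssim\sqrt\Lambda$.

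**Step 4: The improvement for fixed $P$.** Fix an integer $N$. In each bin of $f_j$, take the largest half-open interval with endpoints in $N^{-1}\mathbb Z$, if there is one. The variance of $f_j^*$ on it is at most $N\rho^2$, which tends to zero. There are finitely many grid intervals and $f^*$ is fixed. So, for small $\Lambda$, $f_j^*$ is constant on every chosen interval, and these intervals can serve as $\mathcal J_j$.

Every $t$ in (8) is now within $2/N$ of an end of its bin. Whole bins have total score zero. Stability and (2) therefore bound the last term of (8) by $C\sqrt{\Lambda(1/N+\tau)}$. The other terms are $o(\sqrt\Lambda)$. Since $N$ is arbitrary, $\eta(f)=o(\sqrt\Lambda)$.

**Step 5: The interaction.** The linear and ridge terms cancel in $L-W$, leaving

$$L(f)-W(f)=P_n\Big[\varphi\Big(\sum_jf_j\Big)-\sum_j\varphi\Big(f_j+\sum_{l\ne j}g_l\Big)+(p-1)\varphi\Big(\sum_jg_j\Big)\Big].$$

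Replace $\varphi(z)$ by $e^{i\xi z}$, and put $a_j=e^{i\xi f_j}-e^{i\xi g_j}$. The bracket becomes

$$\sum_{U\subseteq[p],\ |U|\ge2}\ \prod_{j\in U}a_j\prod_{l\notin U}e^{i\xi g_l}.$$

Every term has at least two factors $a_j$. By the mixture form of $q$ and (5), its mean under $P$ is $\lesssim(1+\xi^2)^2(\eta(f)+\eta(g))^2$. By Step 2, $\|a_j\|_2\lesssim(1+|\xi|)\Lambda^{1/3}$, so Lemma A.1(ii) bounds its fluctuation. Fourier transfer gives

$$|L(f)-W(f)|\lesssim(\eta(f)+\eta(g))^2+\sqrt{\tau V\Lambda\log n}+\tau V.$$

Both claims follow. $\square$

This proof applies to any probability measure $P_n$ satisfying (2), whether or not it is an empirical measure.

### A.3 Local moves and variation

For $F\in\{L,W\}$, with scores evaluated at $f$,

$$\frac\gamma2\sum_jP_nv_j^2\le F(f+v)-F(f)-\sum_jP_n[v_js_j]\le\frac\beta2\sum_jP_nv_j^2.\tag{9}$$

Let $f$ be a fit of $F$. For a bin $I$ other than the last of its feature, let $d_I$ be the jump of $f$ at its right end. Call $I$ *$\theta$-cheap* if $\pi_Id_I^2\le\theta$. The upper bound in (9) has two consequences.

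* **Insertion.** If $f$ is not $\Lambda$-stable, adding at most two thresholds lowers the minimum of $F$ by more than $\Lambda/(2\beta)$. To see this, take $v_j$ proportional to $1_J$.
* **Deletion.** Deleting the right ends of $r$ pairwise nonadjacent $\theta$-cheap bins raises the minimum of $F$ by at most $\beta r\theta/2$. To see this, give each bin the level of its right neighbor. The linear term in (9) vanishes.

**Lemma A.2.** *There is a constant $C_0$ with the following property. Let $f$ be a fit of $L$, or a fit of $W$ with $\mathrm{TV}(g)\lesssim1$. For $\theta\ge C_0\tau$,*

$$\mathrm{TV}(f)\lesssim1+\sum_{\theta\text{-cheap }I}\min\{1,\sqrt{\tau/\pi_I}\}.$$

*Proof.* Let $\Phi$ be the same sum taken over all bins, and put $V=1+\mathrm{TV}(f)+\mathrm{TV}(b)$. For a bin $I$ of feature $j$, let $e_I\le2/\gamma$ be the distance from its level to $[\inf_I\bar b_j,\sup_I\bar b_j]$. Then

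$$\mathrm{TV}(f)\le3\,\mathrm{TV}(\bar b)+2\sum_Ie_I,\qquad \gamma|I|e_I\le|P[1_Is_j]|=|(P_n-P)[1_Is_j]|.$$

Take a large constant $C_*$. By (2), $|I|\asymp\pi_I$ when $\pi_I\ge C_*\tau$. For $\pi=2^iC_*\tau$ with $i\ge0$, consider the $N$ bins of feature $j$ that have $\pi\le\pi_I<2\pi$. Apply (3) to $a=\sum_I\pm1_I$, using the signs of $P[1_Is_j]$. This gives

$$\pi\sum_Ie_I\lesssim\sqrt{\tau(V+N)N\pi}+\tau(V+N)\lesssim(V+N)\sqrt{\tau\pi}.$$

Sum over $i$ and $j$, and use $e_I\le2/\gamma$ for the smaller bins. With constants independent of $C_*$,

$$\mathrm{TV}(f)\lesssim1+\sqrt{C_*}\,\Phi+V/\sqrt{C_*}.$$

For large $C_*$ this implies $\mathrm{TV}(f)\lesssim1+\Phi$. The bins that are not cheap contribute at most $p+\sqrt{\tau/\theta}\,\mathrm{TV}(f)$ to $\Phi$, and this is absorbed when $C_0$ is large. $\square$

**Lemma A.3.** *Let $C\tau\le\lambda\le1$. The pilot is $\gamma\lambda$-stable, with $\mathrm{TV}(g)\lesssim1$. If $\mathcal L(S)\le B+\lambda$ or $\mathcal W(S)\le B+\lambda$, then*

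$$|S|\le K:=\lfloor2\Delta/\lambda+C_1\lambda^{-1/3}\rfloor.$$

*Proof.* At termination, adding at most two thresholds gains at most $5\lambda'/2=\gamma\lambda/(2\beta)$ in $L$. Insertion gives stability. Every deletion costs at least $\lambda'/2$, so $\pi_Id_I^2\ge\lambda'/\beta$ at every threshold. Lemma A.2 then gives $\mathrm{TV}(g)\lesssim1$. By Hölder's inequality,

$$|S_g|(\lambda'/\beta)^{1/3}\le\sum_I\pi_I^{1/3}|d_I|^{2/3}\le p^{1/3}\,\mathrm{TV}(g)^{2/3}.$$

Hence $|S_g|\lesssim\lambda^{-1/3}$.

The losses $L$ and $W$ have the same value and scores at $g$. Apply the lower bound in (9) at $g$, with $v$ constant on the bins of $S\cup S_g$. By stability, each bin can lower the loss by at most $\gamma\lambda/(2\gamma)=\lambda/2$. So both $\mathcal L(S)$ and $\mathcal W(S)$ are at least

$$L(g)+\tfrac\lambda2|S|-\tfrac\lambda2(|S_g|+p).$$

Comparing this with $B\le L(g)+\lambda|S_g|+\Delta$ proves the bound. $\square$

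### A.4 Almost all near-optimal supports decouple

Work under the hypotheses of Theorem 4.1, with $n$ large. Uniformly in $\Delta\le\Delta_n$,

$$p\le K\lesssim1/\lambda,\qquad K\tau=o\big((\lambda/\log n)^{2/3}\big).$$

Together these give $K\lesssim n^{3/5}$. Put

$$k=\lceil3D+6\rceil,\qquad \Lambda=2\beta(k+3)\lambda,\qquad V_0=C_2\big(\log n+K^{3/2}\sqrt\tau\big),$$

where $C_2$ is a large constant. Then $\tau V_0\log n=o(\lambda)$.

For $\mathcal F\in\{\mathcal L,\mathcal W\}$, call $S$ *$\mathcal F$-regular* if the corresponding fit is $\Lambda$-stable and has variation at most $V_0$. That fit is feasible for the other objective, so Theorem 3.1 gives

$$\begin{aligned}S\text{ is }\mathcal L\text{-regular}&\ \Longrightarrow\ \mathcal W(S)\le\mathcal L(S)+o(\lambda),\\ S\text{ is }\mathcal W\text{-regular}&\ \Longrightarrow\ \mathcal L(S)\le\mathcal W(S)+o(\lambda).\end{aligned}\tag{10}$$

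**Lemma A.4.** *For $\mathcal F\in\{\mathcal L,\mathcal W\}$ and $B'\le B+\lambda$,*

$$\#\{S:\mathcal F(S)\le B',\ S\text{ not }\mathcal F\text{-regular}\}\le n^{-D}\,\#\{S:\mathcal F(S)\le B'-\lambda\}.$$

*Proof.* Let $Z$ be the count on the right. By Lemma A.3, every support counted on either side has size at most $K$.

**Step 1: Unstable supports.** If the fit on $S$ is not $\Lambda$-stable, perform the insertion and then add any $k$ further thresholds. The loss falls by more than $(k+3)\lambda$ and the penalty rises by at most $(k+2)\lambda$. So the result is counted by $Z$.

Each $S$ produces at least $\binom{m-K-2}{k}$ results, and each result comes from at most $(K+1)^{k+2}$ supports. The number of unstable supports is therefore

$$\lesssim n^{3(k+2)/5-k}Z\le n^{-D-1}Z.$$

**Step 2: Crowded supports.** Put $r=\lceil2(D+4)\log n\rceil$ and $\theta=2\lambda/(\beta r)$, so that $\theta\ge C_0\tau$. Consider the $O(\log n)$ scales $\pi=2^i\tau\le2/K$ with $i\ge0$, and let $N_\pi=r+\lceil8K^2\pi\rceil$. Call $S$ *$\pi$-crowded* if it has at least $2N_\pi$ bins that are $\theta$-cheap and have mass at most $\pi$.

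In such a support, fix $N_\pi$ pairwise nonadjacent bins of this kind. Delete the right ends of any $r$ of them, and add any $r-2$ thresholds outside $S$. The loss rises by at most $\lambda$ and the penalty falls by $2\lambda$. So the result is counted by $Z$, and there are at least $\binom{N_\pi}r\binom{m-K}{r-2}$ distinct results.

To recover $S$ from a result, first identify the added thresholds, in at most $\binom K{r-2}$ ways. Each deleted threshold lies at most $\pi n$ positions to the right of a surviving threshold or of the left end of a feature. The deleted set thus has at most $((K+p)\pi n)^r/r!$ possibilities. Since $K\ge p$ and $m-K\ge n/2$, the number of $\pi$-crowded supports is at most

$$\Big(\frac K{m-K}\Big)^{r-2}\Big(\frac{(K+p)n}{8K^2}\Big)^rZ\le m^22^{-r}Z\le n^{-D-1}Z.$$

**Step 3: The remaining supports.** Suppose $S$ is crowded at no scale. Bins of mass at least $1/K$ contribute at most $K\sqrt{\tau K}$ to the sum in Lemma A.2. Assign each other cheap bin to the smallest scale that is at least its mass. These bins contribute

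$$\lesssim\sum_\pi(\log n+K^2\pi)\sqrt{\tau/\pi}\lesssim\log n+K^{3/2}\sqrt\tau.$$

The variation is therefore at most $V_0$. Summing the exceptions from Steps 1 and 2 proves the lemma. $\square$

### A.5 Proof of Theorem 4.1

**(a)** Lemma A.4 with $B'=\mathcal L^*$ shows that every minimizer of $\mathcal L$ is $\mathcal L$-regular. By (10), $\mathcal W(\hat S)\le\mathcal L^*+o(\lambda)$. The lemma now applies to $\mathcal W$ with $B'=\mathcal W(\hat S)$, and shows that $\hat S$ is $\mathcal W$-regular. Hence $\mathcal L(\hat S)\le\mathcal L^*+o(\lambda)$.

**(b)** By (10), every $\mathcal L$-regular member of $R(B)$ lies in $\hat R(B)$. Lemma A.4 gives the first claim.

Rounding changes $\mathcal W$ by at most $p/n^2=o(\lambda)$. Put $B'=B+\delta\lambda+p/n^2$ and $R_0=\{\mathcal W\le B'-\lambda\}$. Then

$$R_0\subseteq\hat R(B)\subseteq\{\mathcal W\le B'\}.$$

By Lemma A.4, at most $n^{-D}|R_0|$ members of $\hat R(B)$ fail to be $\mathcal W$-regular. By (10), all the others lie in $R(B+2\delta\lambda)$.

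**(c)** The output is uniform on $\hat R(B)\cap R(B)$, so (b) gives the total variation bound. It remains to bound the acceptance probability. Put $r=\lceil4K\lambda/\Delta\rceil$, so that

$$r+1\le10+4C_1\lambda^{2/3}/\Delta.$$

If $\Delta<4\lambda$, then $K\le r$ and $|\hat R(B)|\le(m+1)^r$. A minimizer of $\mathcal L$ belongs to $\hat R(B)$ and is accepted, which proves the bound.

Now let $\Delta\ge4\lambda$. At least half of $R_0$ is $\mathcal W$-regular, and these supports are accepted by (10). It suffices to prove

$$|\hat R(B)\setminus R_0|\le(m+2)^{r+1}|R_0|.\tag{11}$$

Take $S\in\hat R(B)\setminus R_0$. By the proof of (a), $\mathcal W(S)-\mathcal W(\hat S)\ge\Delta-\lambda$. Order the thresholds feature by feature, and let $T$ consist of every $r$th element of $S$. Then $t=|T|$ satisfies $t\lambda\le\Delta/4$. The set $T$ divides the other thresholds into $t+1$ windows, each containing at most $r-1$ elements of $S$.

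For a window $w$, let $S_w$ agree with $\hat S$ inside $w$ and with $S$ outside it. By (1), on supports containing $T$ the objective $\mathcal W$ is a constant plus one term for each window. Therefore

$$\sum_w\big(\mathcal W(S)-\mathcal W(S_w)\big)=\mathcal W(S)-\mathcal W(\hat S\cup T)\ge\Delta-\lambda-t\lambda\ge(t+1)\lambda.$$

Some window gains at least $\lambda$, and for that window $S_w\in R_0$. The support $S$ is determined by $S_w$, the two ends of $w$, and the at most $r-1$ elements of $S$ in $w$. This proves (11).

For counting, multiply $|\hat R(B)|$ by the observed acceptance rate. Chebyshev's inequality and part (b) give the stated accuracy. $\square$

### A.6 Proof of Theorem 4.2

**(a)** Compute the pilot using only thresholds in $A$. As in Lemma A.3, $\mathrm{TV}(g)\lesssim1$. Let $\hat S$ minimize $\mathcal W$ subject to $T\subseteq S\subseteq A$, which is a shortest path problem. Let $S^*$ minimize $\mathcal L$ under the same constraints.

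Consider the fit of $W$ on $\hat S$ and the fit of $L$ on $S^*$. By Deletion, every $(\lambda/\beta)$-cheap bin of either fit ends at a member of $T$. Lemma A.2 bounds their variations by $C(1+|T|)$.

Call the bins of $A$ *atoms*. By Insertion, both fits and the pilot satisfy the stability inequality, with parameter $O(\lambda)$, on intervals that are unions of atoms.

To extend this to all intervals, resample each coordinate independently and uniformly within its atom. This turns $P,P_n$ into measures $P',P_n'$, and does not change the loss of any function constant on atoms. We check the hypotheses of Theorem 3.1 for the new pair.

* **Assumption 2.2.** Averaging $1_{[z,1)}$ over atoms gives a nondecreasing function with values in $[0,1]$. It is the distribution function of a measure of mass at most one. So $P'$ satisfies the assumption with the same $Q$.
* **Inequality (2).** Apply Lemma A.1(i) to the atomwise averages of the indicators $1_{E_j}$. Averaging preserves their integrals and does not increase their variations. This gives (2) for $P_n'-P'$.
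* **Stability.** Any interval is a run of whole atoms together with at most two partial atoms. Under $P_n'$, a fraction of an atom carries that same fraction of its mass and score. So stability holds on all intervals with three times the parameter.

Apply Theorem 3.1 with $\Lambda=C'(\lambda+|T|\tau\log n)$. It gives

$$\mathcal L(\hat S)\le\mathcal W(\hat S)+O(\Lambda)\le\mathcal W(S^*)+O(\Lambda)\le\mathcal L(S^*)+O(\Lambda).$$

**(b)** We use Lawler's scheme [12]. A subproblem is a pair $(T,A)$, and the first is $(\emptyset,[m])$. Solve each subproblem by (a) when it is created, and keep it only if its solution lies in $R(B)$.

Repeatedly remove a kept subproblem and output its solution. Partition its other supports by the first threshold at which they differ from that solution. This creates at most $m$ new subproblems, so the delay is polynomial and no support is repeated.

Suppose $\mathcal L(S)+C(\lambda+|S|\tau\log n)\le B$. Every subproblem containing $S$ has $|T|\le|S|$, so by (a) it is kept. Hence $S$ is eventually output. $\square$

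### A.7 Proof of Proposition 4.3

We reduce from computing the independence number $\alpha(G)$ of an $N$-vertex graph of maximum degree three, which is NP-hard. After removing components equal to $K_4$, Brooks' theorem provides a proper 3-coloring in polynomial time.

**Step 1: The dataset.** The values of feature $j$ alternate between *separators* and the vertices of color $j$, beginning and ending with a separator. Unspecified coordinates equal the first separator. Let $d$ be a large constant, and include:

* for each edge, one observation with label 1 whose coordinates include its two endpoints;
* for each vertex $v$, $d-\deg v$ observations with label 1 and coordinate $v$;
* for each separator, $N^4$ observations of each label with that coordinate.

Every fit has $L\le\log2$, and the separator observations have average logistic loss at least $\log2$. The ridge term therefore forces each bin containing a separator to have level $O(N^{-3/2})$. Setting these levels to zero raises $nL$ by at most $o(1)$. The remaining levels $u_v$ belong to the set $U$ of vertices that are alone in their bins, and $|S|\ge2|U|$.

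**Step 2: The objective.** Put $\psi(u)=\varphi(-u)$ and

$$F(u)=\psi(u)-\psi(0)+\lambda_2u^2,\qquad \Gamma(u,u')=\psi(u+u')-\psi(u)-\psi(u')+\psi(0).$$

With the separator levels at zero,

$$n(L-\log2)=d\sum_{v\in U}F(u_v)+\sum_{\text{edges }vw\text{ in }U}\Gamma(u_v,u_w).\tag{12}$$

The function $F$ attains its minimum $-a<0$ at some $u^*>0$, and $F(u)\ge-a+\lambda_2(u-u^*)^2$. The function $\Gamma$ is 1-Lipschitz in each argument, and $c=\Gamma(u^*,u^*)>0$ by strict convexity.

Let $e(U)$ count the edges inside $U$. Share each vertex's quadratic term among its at most three edges. This bounds (12) below by

$$-da|U|+\Big(c-\frac3{2d\lambda_2}\Big)e(U)\ge-da|U|+\frac c2\,e(U)$$

for large $d$. The value $-da|U|$ is attained when $U$ is independent.

**Step 3: The reduction.** Choose a constant $\kappa\in(0,c/2]$ such that $da-\kappa$ is positive and rational, and set $2n\lambda=da-\kappa$. Since $|U|-e(U)\le\alpha(G)$,

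$$n(\mathcal L^*-\log2)=-\kappa\,\alpha(G)+o(1).$$

On this scale the permitted error $Cn\lambda$ is a constant. Applying the construction to a sufficiently large constant number of disjoint copies of $G$ therefore determines $\alpha(G)$. Finally, repeating every observation $n$ times leaves $\mathcal L$ unchanged and makes $\lambda$ proportional to the inverse square root of the new sample size. $\square$
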